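# A Critical Hölder Exponent for the Neumann Datum in Elliptic Control Problems with Gradient Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of a semilinear Neumann problem in $R^n$ under a pointwise bound on the gradient of the state. The control is unconstrained and its cost is the integral of $|u|^\sigma$, $\sigma>n$. The operator is symmetric, the target is in $L^n$, and the Neumann datum $g$ stays strictly below the bound. Casas and Fernández showed that the adjoint state belongs to $L^t$ for $t<n/(n-1)$. We prove that this range can be enlarged for all $g\in C^{0,\alpha}$ if and only if $\alpha>(\sigma-n)/(\sigma-1)$. More precisely, let $d=n-\sigma+\alpha(\sigma-1)$. If $0\le d<n-1$, every Ahlfors $d$-regular measure on the sphere is the multiplier of a convex problem in the ball, and the adjoint state can fail to be in $L^{(n-d)/(n-1-d)}$. If $0\le d<1$, the adjoint state always belongs to the corresponding weak Lebesgue space and the optimal state is of class $C^{1,\alpha}$. In the plane this gives the exact exponent for every $\alpha\in(0,1)$.

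**Key Words.** Optimal control, Gradient constraints, Neumann problem, Lagrange multipliers, Sharp regularity.

**AMS Classification.** 49K20, 49N60, 35J25.

## 1. Introduction

Optimality conditions for elliptic control problems with pointwise gradient constraints go back to Mackenroth [13] and Bonnans and Casas [3]. Casas and Fernández [5] treated the Dirichlet and Neumann problems with constraints up to the boundary. They reduced the multiplier to one positive measure and obtained an adjoint state in $L^t(\Omega)$ for every $t<n/(n-1)$. Much of the later work concerns numerical approximation; see [7] and [14], where the multiplier is again only known to be a measure. For bounds on the state itself, Casas, Mateos, and Vexler [6] found that the multiplier is more regular than the general theory predicts. For bounds on the derivative, Brenner, Sung, and Wollner [4] proved additional regularity in dimension one and asked about higher dimensions.

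Here we determine how far the exponent $n/(n-1)$ can be raised for the Neumann problem of [5, Section 6] without control constraints. The Neumann condition prescribes one component of the gradient, so its datum $g$ acts as an obstacle for the others. The answer therefore depends on the Hölder exponent $\alpha$ of $g$. Up to a critical value of $\alpha$ the exponent cannot be raised at all, even for the operator $-\Delta+1$ in a ball with target zero. Above that value it can, and the worst multipliers that we construct live on Cantor subsets of the boundary. Our estimates and examples match for all $\alpha\in(0,1)$ if $n=2$, and for $\alpha\le(\sigma-n+1)/(\sigma-1)$ if $n\ge3$.

The number $n-\sigma+\alpha(\sigma-1)$ also appears in the second-order obstacle problem for the $\sigma$-Laplacian; see Kilpeläinen and Zhong [11]. Their argument relies on comparison and Harnack inequalities, whereas our problem is of fourth order in the state. We use instead a blow-up argument in the manner of Simon [15], together with difference quotients of the kind used by Frehse [8]. The examples are obtained by prescribing the modulus of the gradient on the boundary, a problem considered in geophysics by Backus [2].

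The control problem is formulated in Section 2 and the results are stated in Section 3. Section 4 contains estimates for the adjoint state equation. The regularity theorem is proved in Section 5 and the examples are constructed in Section 6.

## 2. The Control Problem

Let $\Omega\subset R^n$, $n\ge2$, be a bounded connected open set with $C^{1,1}$ boundary $\Gamma$ and outward normal $\nu$. Fix $\sigma\in(n,\infty)$ and put $\sigma'=\sigma/(\sigma-1)$. The state equation is

$$Ay+\varphi(y)=u\ \text{ in }\Omega,\qquad \partial_{\nu_A}y=g\ \text{ on }\Gamma,\tag{2.1}$$

where $Ay=-\operatorname{div}(a\nabla y)+a_0y$ and $\nu_A=a\nu$. We consider the problem

$$\text{(P)}\quad\begin{cases}\text{Minimize } J(u)=\dfrac12\displaystyle\int_\Omega|y_u-y_d|^2\,dx+\dfrac N\sigma\int_\Omega|u|^\sigma\,dx\\[2mm] u\in L^\sigma(\Omega)\quad\text{and}\quad|\nabla y_u|\le\delta\ \text{ in }\bar\Omega,\end{cases}$$

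with $N,\delta>0$. The following hypotheses are assumed throughout.

**H1.** *The matrix $a$ is symmetric, Lipschitz, and uniformly elliptic; $0\le a_0\in L^\infty(\Omega)$ and $a_0\not\equiv0$; $\varphi\in C^1(R)$ is nondecreasing and $\varphi(0)=0$.*

**H2.** *$y_d\in L^n(\Omega)$, $g\in W^{1-1/\sigma,\sigma}(\Gamma)$, and $|g|<\delta\,\nu_A\cdot\nu$ on $\Gamma$.*

Compared with [5], we have added the symmetry of $a$, the exponent $n$ instead of $2$ for $y_d$, and the strict inequality. When $a=I$ the latter reads $|g|<\delta$, while feasibility already requires $|g|\le\delta$.

We write $\Omega_\rho(x)=\Omega\cap B_\rho(x)$ and

$$U(s)=|s|^{\sigma'-1}\operatorname{sign}s,\qquad W_A=\{z\in W^{2,\sigma}(\Omega):\partial_{\nu_A}z=0\}.$$

Two classical facts are used.

**(F1)** If $0\le c\in L^\infty(\Omega)$ and $1<q<\infty$, then $z\mapsto(Az+cz,\partial_{\nu_A}z)$ is an isomorphism from $W^{2,q}(\Omega)$ onto $L^q(\Omega)\times W^{1-1/q,q}(\Gamma)$. This follows from [9, Section 2.4] and the Fredholm alternative.

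**(F2)** If $0<\alpha<1$, the solution $\mathcal Ng$ of $Az=0$, $\partial_{\nu_A}z=g$ satisfies $\|\mathcal Ng\|_{C^{1,\alpha}(\bar\Omega)}\le C\|g\|_{C^{0,\alpha}(\Gamma)}$; see [12, Chapter 5].

The next theorem is the normal form of the optimality conditions of [5].

**Theorem 1.** *Problem* (P) *has a solution. If $\bar u$ is a solution with state $\bar y$, there is a measure $\bar\mu\ge0$, concentrated on $\{|\nabla\bar y|=\delta\}$, such that the adjoint state $\bar p\in L^{\sigma'}(\Omega)$, defined by*

$$\int_\Omega\bar p\,(Az+\varphi'(\bar y)z)\,dx=\int_\Omega(\bar y-y_d)z\,dx+\frac1\delta\int_{\bar\Omega}\nabla\bar y\cdot\nabla z\,d\bar\mu,\qquad\forall z\in W_A,\tag{2.2}$$

*satisfies*

$$\bar u=-U(\bar p/N).\tag{2.3}$$

*If $\varphi=0$, a feasible control satisfying these conditions is the unique solution of* (P).

*Proof.* Take $v\in W^{2,\sigma}(\Omega)$ with $v=0$ and $\partial_{\nu_A}v=g$ on $\Gamma$; see the proof of Theorem 5 in [5]. By H2, $|\nabla v|\le\delta'<\delta$ in a neighborhood of $\Gamma$. Let $0\le\chi\le1$ be a smooth cutoff supported in that neighborhood and equal to one near $\Gamma$. For small $\varepsilon$, the function $y_0=\varepsilon\chi\arctan(v/\varepsilon)$ satisfies $\partial_{\nu_A}y_0=g$ and $|\nabla y_0|<\delta$ in $\bar\Omega$.

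Hence (P) is feasible, and it has a solution by [5, Remark 4]. Since $y_0-\bar y\in W_A$, the Slater condition of [5, Theorem 7] holds. That theorem and [5, Lemma 1] give (2.2) and (2.3).

If $\varphi=0$, $u$ is feasible, and $z=y_u-\bar y$, then convexity gives

$$J(u)-J(\bar u)\ge\int_\Omega\big((\bar y-y_d)z-\bar pAz\big)\,dx=-\frac1\delta\int_{\bar\Omega}\nabla\bar y\cdot\nabla z\,d\bar\mu\ge0.$$

The first inequality is strict unless $u=\bar u$. □

**Remark 1.** We use only the transposed form (2.2) of the adjoint equation. The conormal derivative in [5, Theorem 9] must be understood as depending on the measures chosen to represent $A^*p$, and not on $p$ alone. Indeed, in the unit ball $p_k=|x|^{2k}/(2k)$ tends to zero in $W^{1,t}(\Omega)$, hence in the space $V^t(\Omega)$ of [5], although $\partial_\nu p_k=1$.

## 3. Regularity Results and Their Sharpness

For $0<\alpha<1$ we set

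$$\beta=\frac{\sigma-n}{\sigma-1},\qquad d=(\sigma-1)(\alpha-\beta),\qquad d_+=\max\{d,0\},\qquad t_\alpha=\frac{n-d_+}{n-1-d_+}.$$

The following identities are used repeatedly:

$$n-1-d=(\sigma-1)(1-\alpha),\qquad d+\alpha=n-\sigma(1-\alpha).\tag{3.1}$$

In particular $d<n-1$, so the condition $d<1$ is automatic in the plane. We denote the weak Lebesgue spaces by $L^{t,\infty}$.

**Theorem 2.** *Let $g\in C^{0,\alpha}(\Gamma)$ and suppose that $d<1$. If $\bar u,\bar y,\bar p,\bar\mu$ are as in Theorem 1, then $\bar y\in C^{1,\alpha}(\bar\Omega)$,*

$$\bar\mu(B_\rho(x))\le C\rho^{d_+},\qquad\forall x\in R^n,\ \forall\rho>0,\tag{3.2}$$

*and*

$$\bar p\in L^{t_\alpha,\infty}(\Omega),\qquad\bar u\in L^{(\sigma-1)t_\alpha,\infty}(\Omega).$$

The examples concern the model problem

$$\Omega=B_1(0),\qquad A=-\Delta+1,\qquad\varphi=0,\qquad\delta=1.\tag{3.3}$$

A nonzero positive measure $\mu$ on $\Gamma$ is called (Ahlfors) *$d$-regular* if $c\rho^d\le\mu(B_\rho(x))\le C\rho^d$ for $x\in\operatorname{supp}\mu$ and $0<\rho\le1$. The $0$-regular measures are the finite positive combinations of Dirac masses.

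**Theorem 3.** *Assume* (3.3) *and $\beta\le\alpha<1$. Let $y_d\in L^n(\Omega)$ be arbitrary and let $\mu$ be any $d$-regular measure on $\Gamma$. For every sufficiently large $N$ there is*

$$g\in C^{0,\alpha}(\Gamma)\cap W^{1-1/\sigma,\sigma}(\Gamma),\qquad 0<g<1,\tag{3.4}$$

*such that the solution of* (P) *has active set $\operatorname{supp}\mu$ and multiplier $\mu$. Moreover, $\mu$ can be chosen so that*

$$\bar p\notin L^{t_\alpha}(\Omega),\qquad\bar u\notin L^{(\sigma-1)t_\alpha}(\Omega).$$

By (2.3), $\bar p$ is determined by $\bar u$, so no other choice of multiplier can improve its integrability. Theorems 2 and 3 are proved in Sections 5 and 6.

**Corollary 1.** *Fix $n$, $\sigma$, and $\alpha\in(0,1)$, and consider all problems satisfying* H1, H2, *and $g\in C^{0,\alpha}(\Gamma)$.*

(i) *If $\alpha\le\beta$, some of them have a Dirac mass as multiplier and $\bar p\notin L^{n/(n-1)}(\Omega)$.*

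(ii) *If $\alpha>\beta$, every multiplier vanishes on the Borel sets of Hausdorff dimension less than $\min\{d,1\}$. There is $t>n/(n-1)$ such that every adjoint state belongs to $L^t(\Omega)$.*

(iii) *If $d\le1$, all the adjoint states belong to $L^t(\Omega)$ if and only if $t<t_\alpha$.*

*Proof.* For the positive assertions apply Theorem 2, with a smaller Hölder exponent if $d\ge1$. For the negative ones apply Theorem 3 with exponent $\max\{\alpha,\beta\}$. When this exponent is $\beta$, the measure chosen in its proof is a Dirac mass. □

**Remark 2.** For $n=2$, Corollary 1 says that the optimal control is guaranteed to be in $L^q(\Omega)$ exactly when

$$q<\max\Big\{2(\sigma-1),\ \sigma+\frac{\alpha}{1-\alpha}\Big\}.$$

The first number is the one that follows from [5].

In higher dimensions estimate (3.2) breaks down as soon as $d$ passes $1$, because multipliers can concentrate on curves.

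**Theorem 4.** *Assume* (3.3), *$n\ge3$, $\alpha<1$, and $1<d\le2$. There are $N>0$, $y_d\in C^{1,\alpha}(\bar\Omega)$, and $g$ as in* (3.4) *such that every multiplier is nonzero and concentrated on an arc of a great circle. In particular* (3.2) *fails.*

**Remark 3.** For $n\ge3$ and $d>1$ our results place the critical integrability exponent of $\bar p$ between $(n-1)/(n-2)$ and $t_\alpha$. We do not determine it in that range.

## 4. Estimates for the Adjoint State Equation

Both lemmas of this section are of a standard type. For a finite positive measure $\mu$ we write $I\mu(x)=\int|x-\xi|^{1-n}\,d\mu(\xi)$.

**Lemma 1.** *Let $0\le c\in L^\infty(\Omega)$, $f_0\in L^n(\Omega)$, and let $\mathbf m$ be a finite vector measure on $\bar\Omega$. The solution $p\in L^{\sigma'}(\Omega)$ of*

$$\int_\Omega p\,(Az+cz)\,dx=\int_\Omega f_0z\,dx+\int_{\bar\Omega}\nabla z\cdot d\mathbf m,\qquad\forall z\in W_A,$$

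*satisfies $|p|\le C(\|f_0\|_{L^n}+I|\mathbf m|)$ almost everywhere.*

*Proof.* By symmetry and (F1), the contribution of $f_0$ lies in $W^{2,n}(\Omega)\subset L^\infty(\Omega)$. So let $f_0=0$.

Fix $\xi\in\Omega$ and $\rho\le\operatorname{diam}\Omega$. Let $z\in W_A$ solve $Az+cz=f$, where $f=\operatorname{sign}p$ in $\Omega_\rho(\xi)$ and $f=0$ elsewhere. Take $q=3/2<n$. We compare $\nabla z(x)$ with its mean over $\Omega_\rho(x)$ and use the inequalities of Morrey and Sobolev:

$$|\nabla z(x)|\le C\rho^{1-n/\sigma}\|z\|_{W^{2,\sigma}}+C\rho^{1-n/q}\|z\|_{W^{2,q}}\le C\rho,\qquad\forall x\in\bar\Omega.$$

Hence $\int_{\Omega_\rho(\xi)}|p|\,dx\le C\rho\|\mathbf m\|$.

Suppose that $\mathbf m$ has a bounded density and vanishes in $\Omega_\rho(\xi)$. Then $p$ is the variational solution in $H^1(\Omega)$, and it solves the homogeneous conormal problem in $\Omega_\rho(\xi)$. The local maximum estimate of De Giorgi and Moser gives $|p|\le C\rho^{1-n}\|\mathbf m\|$ in $\Omega_{\rho/2}(\xi)$.

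Let $p_{x,j}$ be the solution when $\mathbf m$ is $e_j$ times the Dirac mass at $x$. It depends continuously on $x$ in $L^{\sigma'}(\Omega)$, since $W^{2,\sigma}(\Omega)\subset C^{1,1-n/\sigma}(\bar\Omega)$. Approximating the Dirac mass, we obtain $|p_{x,j}(\xi)|\le C|x-\xi|^{1-n}$. Finally, $p=\sum_j\int p_{x,j}\,d\mathbf m^j(x)$. □

**Lemma 2.** *Let $\beta\le\alpha<1$ and let $\mu$ be a finite positive measure with $\mu(B_\rho(x))\le C\rho^d$ for all balls. Then $I\mu\in L^{t_\alpha,\infty}(R^n)$ and*

$$\int_{\Omega_\rho(x)}(1+I\mu)^{\sigma'}d\xi\le C\rho^{d+\alpha},\qquad\forall x\in R^n,\ \forall\rho>0.\tag{4.1}$$

*Proof.* We follow Hedberg [10] and Adams [1]. Let $M\mu$ be the maximal function of $\mu$. Summation over dyadic annuli inside and outside $B_r(x)$ gives

$$I\mu(x)\le CrM\mu(x)+Cr^{d+1-n}.$$

Optimizing in $r$, we find $I\mu\le C(M\mu)^{1/t_\alpha}$. The first assertion follows from the weak type $(1,1)$ inequality.

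Since $\sigma'<n/(n-1)$, Minkowski's inequality shows that the potential of $\mu|_{B_{2\rho}(x)}$ has norm at most $C\rho^{d+1-n+n/\sigma'}$ in $L^{\sigma'}(B_\rho(x))$. The potential of the rest of $\mu$ is at most $C\rho^{d+1-n}$ there. Now (3.1) yields (4.1). □

## 5. Proof of Theorem 2

We first need a Liouville theorem. Let $D$ be $R^n$ or the half-space $\{x_n>0\}$; boundary conditions are void in the first case. We write $D_R(x)=D\cap B_R(x)$.

**Lemma 3.** *Let $d<1$ and let $\mathbf b\in R^n$ satisfy $\mathbf b\cdot e_1>0$. Suppose that $w\in W^{2,\sigma}_{\rm loc}(\bar D)$, $p\in L^{\sigma'}_{\rm loc}(\bar D)$, and a measure $\mu\ge0$ on $\bar D$ have the following properties.*

(a) *$\Delta w=U(p)$ in $D$ and $\partial_nw=0$ on $\partial D$.*

(b) *$-\int p\,\Delta z\,dx=\int\mathbf b\cdot\nabla z\,d\mu$ for every $z\in W^{2,\sigma}(D)$ with bounded support and $\partial_nz=0$ on $\partial D$.*

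(c) *$\mathbf b\cdot\nabla w$ attains its maximum over $\bar D$ at every point of $\operatorname{supp}\mu$.*

(d) *$\mu(B_R(x))\le CR^d$ and $\int_{D_R(x)}|D^2w|^\sigma\le CR^{d+\alpha}$ for all $x\in\bar D$ and $R\ge1$.*

*Then $\mu=0$ and $D^2w=0$.*

*Proof.* Write $\tau f=f(\cdot+e_1)-f$. For $R\ge1$ let $\eta(x)=\eta_0(|x|/R)$ be a smooth cutoff, $0\le\eta\le1$, equal to one in $B_R(0)$ and supported in $B_{2R}(0)$. Let $v$ be $\tau w$ minus its mean over $D_{2R}(0)$.

By (d) and Morrey's inequality, $|\nabla v|\le C$ in $D$. Hence $|v|\le CR$ in $D_{2R}(0)$. By (d) and Poincaré's inequality, $V=|\nabla v|+|v|/R$ satisfies

$$\int_{D_{2R}(0)}V^\sigma dx\le CR^{d+\alpha}.$$

The function $z=\eta^4v-(\eta^4v)(\cdot-e_1)$ is admissible in (b). The bounds on $v$ and $\nabla v$ give

$$\nabla z=\eta^4\big(\nabla w(\cdot+e_1)+\nabla w(\cdot-e_1)-2\nabla w\big)+O(1/R).$$

By (c), $\mathbf b\cdot\nabla z\le C/R$ on $\operatorname{supp}\mu$. Thus $\int\tau p\,\Delta(\eta^4v)\,dx\le CR^{d-1}$. Put $q=\Delta w$ and expand the Laplacian:

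$$\int\eta^4\,\tau p\,\tau q\,dx\le CR^{d-1}+\frac CR\int\eta^2|\tau p|\,V\,dx.$$

Since $p=|q|^{\sigma-2}q$ and $\sigma>2$, we have $|\tau p|^2\le CQ^{\sigma-2}\,\tau p\,\tau q$, where $Q=|q|+|q(\cdot+e_1)|$. The inequalities of Young and Hölder therefore yield

$$\int\eta^4\,\tau p\,\tau q\,dx\le CR^{d-1}+\frac C{R^2}\int_{D_{2R}(0)}Q^{\sigma-2}V^2dx\le C\big(R^{d-1}+R^{d+\alpha-2}\big).$$

Both exponents are negative. Letting $R\to\infty$, we conclude that $\tau p=0$.

Consequently the two sides of (b) do not change when $z$ is translated by an integer multiple of $e_1$. Adding $j$ consecutive translates gives $j\,|\int\mathbf b\cdot\nabla z\,d\mu|\le C_zj^d$. As $d<1$, both sides of (b) vanish for every admissible $z$. The choice $z=\eta\arctan x_1$ gives

$$(\mathbf b\cdot e_1)\int\frac{\eta}{1+x_1^2}\,d\mu\le CR^{d-1},$$

so $\mu=0$.

After even reflection if necessary, $p$ is now harmonic in $R^n$. Its $L^{\sigma'}$ means over large balls tend to zero, because $d+\alpha<n$. Thus $p=0$. Then $w$ is harmonic after reflection, and the same argument gives $D^2w=0$. □

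We now prove Theorem 2 in four steps.

*Step 1: Reduction to a growth estimate.* Set

$$w=\bar y-\mathcal Ng,\qquad p=\bar p/N,\qquad\mu=\bar\mu/N,\qquad\mathbf b=\nabla\bar y/\delta.$$

There are $f,c\in L^\infty(\Omega)$ and $f_0\in L^n(\Omega)$ such that

$$\operatorname{div}(a\nabla w)=U(p)+f\ \text{ in }\Omega,\qquad\partial_{\nu_A}w=0\ \text{ on }\Gamma,\tag{5.1}$$

$$-\int p\operatorname{div}(a\nabla z)\,dx=\int(f_0-cp)z\,dx+\int\mathbf b\cdot\nabla z\,d\mu,\qquad\forall z\in W_A.\tag{5.2}$$

If $x\in\operatorname{supp}\mu$, then $\mathbf b(x)\cdot\nabla\bar y(x')\le\delta=\mathbf b(x)\cdot\nabla\bar y(x)$. By (F2),

$$\mathbf b(x)\cdot(\nabla w(x')-\nabla w(x))\le C|x-x'|^\alpha,\qquad\forall x\in\operatorname{supp}\mu,\ \forall x'\in\bar\Omega.\tag{5.3}$$

On $\Gamma\cap\operatorname{supp}\mu$ the unit vector $\mathbf b$ is not parallel to $\nu_A$. Otherwise $|g|=\delta|\nu_A|$, contrary to H2.

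Define

$$\Theta(x,\rho)=\mu(B_\rho(x))+\rho^{n-1}\Big(\rho^{-n}\int_{\Omega_\rho(x)}|D^2w|^\sigma\Big)^{1/\sigma'}.$$

It suffices to prove

$$\Theta(x,\rho)\le C\rho^d,\qquad\forall x\in\bar\Omega,\ 0<\rho\le1.\tag{5.4}$$

Indeed, (5.4) and the finiteness of $\mu$ give (3.2). By (3.1) and Morrey's growth lemma, (5.4) also gives $w\in C^{1,\alpha}(\bar\Omega)$. The assertions on $\bar p$ and $\bar u$ then follow from Lemma 1, Lemma 2 with exponent $\max\{\alpha,\beta\}$, and (2.3).

*Step 2: Rescaling.* Suppose that (5.4) is false. Choose $(x_k,\rho_k)$ at which $\rho^{-d}\Theta(x,\rho)$ is at least half its supremum over $\bar\Omega\times[1/k,1]$. Put

$$m_k=\Theta(x_k,\rho_k),\qquad\ell_k=(m_k\rho_k^{1-n})^{1/(\sigma-1)}.$$

Then $\rho_k\to0$ and $m_k\rho_k^{-d}\to\infty$. By (3.1), $\ell_k\rho_k^{1-\alpha}\to\infty$, and in particular $\ell_k\to\infty$. Moreover,

$$\Theta(x,R\rho_k)\le2R^dm_k,\qquad\forall x\in\bar\Omega,\ 1\le R\le1/\rho_k.\tag{5.5}$$

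Passing to a subsequence, let $x_k\to x_\infty$. Near $x_\infty$ we make an affine change of variables so that $a(x_\infty)=I$. If $x_\infty\in\Gamma$, we also flatten $\Gamma$ by a shear over its tangent plane, so that $\Omega$ becomes $\{x_n>0\}$.

This change is $C^{1,1}$ and has constant Jacobian. It preserves the form of (5.1)–(5.3), provided that $\mu$ is multiplied by a constant and $\mathbf b$ is transformed as a vector field. The conormal direction transforms in the same way as $\mathbf b$. Radii of balls change by bounded factors. The quantity $|D^2w|$ changes by a bounded factor and a bounded additive term, and the latter is negligible because $\ell_k\to\infty$.

If $\operatorname{dist}(x_k,\Gamma)/\rho_k\to\infty$ along a subsequence, take $D=R^n$ and $\xi_k=x_k$. Otherwise let $D$ be the half-space and $\xi_k$ the projection of $x_k$ onto its boundary. Define

$$w_k(x)=\frac{w(\xi_k+\rho_kx)-w(\xi_k)-\rho_k\nabla w(\xi_k)\cdot x}{\ell_k\rho_k^2},$$

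$$p_k(x)=\frac{p(\xi_k+\rho_kx)}{\ell_k^{\sigma-1}},\qquad\mu_k(B)=\frac{\mu(\xi_k+\rho_kB)}{m_k}.$$

By (5.5), $w_k$ is bounded in $W^{2,\sigma}_{\rm loc}(\bar D)$ and $\mu_k$ is locally bounded. By the definition of $m_k$, there are $R_0,c_0>0$ such that, for large $k$,

$$\mu_k(\bar B_{R_0}(0))+\int_{D_{R_0}(0)}|D^2w_k|^\sigma dx\ge c_0.\tag{5.6}$$

The matrices $a^k(x)=a(\xi_k+\rho_kx)$ tend to $I$ in $W^{1,\infty}_{\rm loc}$. On $\partial D$ we have

$$a^k\nabla w_k\cdot e_n=-(\ell_k\rho_k)^{-1}\big(a^k-a^k(0)\big)\nabla w(\xi_k)\cdot e_n,$$

and the right-hand side is $O(1/\ell_k)$ in $W^{1,\infty}_{\rm loc}$. Together with (5.1), this shows that

$$\Delta w_k-U(p_k)\to0\ \text{ in }L^\sigma_{\rm loc}(\bar D),\qquad\partial_nw_k\to0\ \text{ in }W^{1-1/\sigma,\sigma}_{\rm loc}(\partial D).\tag{5.7}$$

In particular $p_k$ is bounded in $L^{\sigma'}_{\rm loc}(\bar D)$. Along a subsequence, $w_k$, $p_k$, and $\mu_k$ have local weak limits $w_\infty$, $p_\infty$, and $\mu_\infty$, and $w_k\to w_\infty$ in $C^1_{\rm loc}(\bar D)$.

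*Step 3: Strong convergence.* Let $z_k$ be bounded in $W^{2,\sigma}(D)$ and supported in a fixed ball. Suppose that $z_k\to z$ in $C^1$ and $\partial_nz_k\to0$ in $W^{1-1/\sigma,\sigma}(\partial D)$. We claim that

$$-\int p_k\Delta z_k\,dx\to\int\mathbf b(x_\infty)\cdot\nabla z\,d\mu_\infty.\tag{5.8}$$

The trace theorem provides functions $r_k\to0$ in $W^{2,\sigma}(D)$, supported in a fixed ball, with $r_k=0$ and $a^k_{nn}\partial_nr_k=a^k\nabla z_k\cdot e_n$ on $\partial D$. Insert $\rho_k(z_k-r_k)((\cdot-\xi_k)/\rho_k)$ in (5.2) and divide by $m_k$. The terms containing $f_0$ and $cp$ are $O(\rho_k^n/m_k)$ and $O(\rho_k^2)$, respectively. Both tend to zero, and (5.8) follows.

Taking $z_k=z$, we obtain property (b) of Lemma 3 for the limits. Next take $z_k=\zeta(w_k-w_\infty)$, where $\zeta\ge0$ is a radial cutoff. This is allowed by (5.7), and it gives

$$\int\zeta\,p_k(\Delta w_k-\Delta w_\infty)\,dx\to0.$$

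Put $q_k=U(p_k)$ and $q=\Delta w_\infty$. By (5.7) and the weak convergence of $q_k$ to $q$,

$$\int\zeta\big(|q_k|^{\sigma-2}q_k-|q|^{\sigma-2}q\big)(q_k-q)\,dx\to0.$$

The integrand dominates a positive multiple of $\zeta|q_k-q|^\sigma$. Hence $q_k\to q$ in $L^\sigma_{\rm loc}(\bar D)$, and property (a) holds. The $W^{2,\sigma}$ estimate for the Neumann Laplacian, applied to $\zeta(w_k-w_\infty)$, shows that $w_k\to w_\infty$ strongly in $W^{2,\sigma}_{\rm loc}(\bar D)$.

*Step 4: Conclusion.* Property (d) follows from (5.5). Every point of $\operatorname{supp}\mu_\infty$ is a limit of points of $\operatorname{supp}\mu_k$. After rescaling, the constant in (5.3) becomes $C/(\ell_k\rho_k^{1-\alpha})$, which tends to zero. This gives (c).

If $\mu_\infty\neq0$, then $x_\infty\in\operatorname{supp}\mu$. In that case $\mathbf b(x_\infty)\ne0$, and it is not parallel to $e_n$ when $D$ is a half-space. An orthogonal map preserving $D$ makes its first component positive. If $\mu_\infty=0$, we may simply replace this vector by $e_1$.

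Lemma 3 gives $\mu_\infty=0$ and $D^2w_\infty=0$. By Step 3 this contradicts (5.6). □

## 6. Proof of Theorems 3 and 4

In this section (3.3) is assumed and $\beta\le\alpha<1$. We use the Banach spaces

$$Y=W^{2,\sigma}(\Omega)\cap C^{1,\alpha}(\bar\Omega),\qquad Z=W^{1-1/\sigma,\sigma}(\Gamma)\cap C^{0,\alpha}(\Gamma),$$

and the Morrey space $\mathcal M$ with norm

$$\|u\|_{\mathcal M}^\sigma=\sup_{x,\rho}\ \rho^{-d-\alpha}\int_{\Omega_\rho(x)}|u|^\sigma.$$

The space $Z$ is an algebra, and $\mathcal N:Z\to Y$ is bounded by (F1) and (F2).

Let $Gu$ be the convolution of the zero extension of $u$ with the decaying fundamental solution of $-\Delta+1$. Then $G:\mathcal M\to Y$ is bounded. The $W^{2,\sigma}$ estimate is classical. For the Hölder estimate, (3.1) gives $\int_{\Omega_r(x)}|u|\le C\|u\|_{\mathcal M}\,r^{n-1+\alpha}$. The first and second derivatives of the kernel are $O(|x|^{1-n})$ and $O(|x|^{-n})$. Summation over dyadic annuli, split at radius $2|x-x'|$, yields

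$$|\nabla Gu(x)-\nabla Gu(x')|\le C\|u\|_{\mathcal M}|x-x'|^\alpha.$$

A compact set $E\subset\Gamma$ is *porous* if, for some $c>0$, every cap $\Gamma\cap B_\rho(x)$ with $x\in\Gamma$ and $\rho\le1$ contains a point at distance at least $c\rho$ from $E$. Let $\mathbf t(x)=e_n-x_nx$, which is tangent to $\Gamma$. The next lemma shows that, for any small control, the active set can be prescribed by adjusting the Neumann datum.

**Lemma 4.** *Let $E\subset\Gamma$ be nonempty, compact, and porous, with $\pm e_n\notin E$ and*

$$\int_\Omega\operatorname{dist}(x,E)^{-\sigma(1-\alpha)}dx<\infty.\tag{6.1}$$

*There are $\varepsilon>0$ and a bounded continuous map $T:\{\|u\|_{\mathcal M}\le\varepsilon\}\to Y$ such that $y=T(u)$ satisfies:*

(i) *$Ay=u$, and $|\nabla y|\le1$ in $\bar\Omega$ with equality exactly on $E$;*

(ii) *$\mathbf t\cdot\nabla y<0$ on $E$, and $0<\partial_\nu y<1$ on $\Gamma$.*

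*If $E$ and $u$ are invariant under a reflection $x_j\mapsto-x_j$ with $j<n$, so is $y$.*

*Proof.* We divide the proof into three steps.

*Step 1: Choice of a boundary profile.* Let $\kappa\ge0$ be smooth, nondecreasing, and nonconstant on $[-1,1]$, with $\kappa(x_n)=0$ on $E$. Put $v=\mathcal N(\kappa(x_n))$. For $j<n$, the function $v_j=x_j\partial_nv-x_n\partial_jv$ is odd in $x_j$ and satisfies

$$Av_j=0,\qquad\partial_\nu v_j=x_j\kappa'(x_n).$$

The maximum principle and Hopf's lemma in the half-ball give $v_j>0$ in $\bar\Omega\cap\{x_j>0\}$. Hence $\mathbf t\cdot\nabla v=\sum_{j<n}x_jv_j>0$ on $E$.

By (6.1), $\operatorname{dist}(\cdot,E)^\alpha\in W^{1,\sigma}(\Omega)$, so its trace belongs to $Z$. Fix $\theta>0$ so small that

$$h=\kappa(x_n)+\theta\operatorname{dist}(\cdot,E)^\alpha$$

still satisfies $\mathbf t\cdot\nabla\mathcal Nh>0$ on $E$.

*Step 2: The gradient on the boundary.* Let $y_*=\mathcal N1$. This function is radial, so $\nabla y_*=\nu$ on $\Gamma$. The map

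$$\Phi(\gamma,u,\eta)=|\nu+\nabla Gu+\nabla\mathcal N\gamma|^2-(1-\eta h)^2$$

is smooth from $Z\times\mathcal M\times R$ into $Z$. It vanishes at the origin, where its derivative in $\gamma$ is twice the identity. The implicit function theorem gives a locally unique smooth solution $\gamma(u,\eta)$ of $\Phi=0$, with

$$\gamma(u,\eta)=-\eta h+O(\eta^2+\|u\|_{\mathcal M})\quad\text{in }Z.$$

Fix $\eta>0$ small, and then $\varepsilon>0$ small compared with $\eta$. Define

$$y=T(u)=y_*+Gu+\mathcal N\gamma(u,\eta).$$

Then $Ay=u$. On $\Gamma$ we have $|\nabla y|=1-\eta h$ and $\partial_\nu y>0$, and Step 1 gives $\mathbf t\cdot\nabla y<0$ on $E$. The inequality $\partial_\nu y<1$ holds off $E$ because $h>0$ there. It holds on $E$ because the tangential gradient does not vanish. The symmetry assertion follows from local uniqueness.

*Step 3: The gradient in the interior.* Let $W$ be the vector field with $AW=0$ in $\Omega$ and $W=\nabla y$ on $\Gamma$. Let $W_1$ be defined likewise from $\nabla Gu$. Since $A\nabla(y-Gu)=0$, we have $\nabla y-W=\nabla Gu-W_1$.

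The Poisson integral $P$ maps $C^{0,\alpha}(\Gamma)$ boundedly into $C^{0,\alpha}(\bar\Omega)$. The difference $W_1-P(\nabla Gu)$ vanishes on $\Gamma$ and has Laplacian bounded by $C\varepsilon$. Consequently

$$|\nabla y(x)-W(x)|\le C\varepsilon(1-|x|)^\alpha.$$

The function $|W|$ is subharmonic, so $|W|\le1-\eta Ph$. Put $\rho=1-|x|$. By porosity, within distance $3\rho$ of $x$ there is a cap of radius comparable to $\rho$ on which $h\ge c\rho^\alpha$. The Poisson kernel is at least $c\rho^{1-n}$ there, so $Ph(x)\ge c\rho^\alpha$. Thus

$$|\nabla y(x)|\le1-(c\eta-C\varepsilon)(1-|x|)^\alpha<1,\qquad\forall x\in\Omega,$$

after decreasing $\varepsilon$ if necessary. □

*Proof of Theorem 3.* Let $E=\operatorname{supp}\mu$. By $d$-regularity, $E\cap B_\rho(x)$ can be covered by $C(\rho/r)^d$ balls of radius $r\le\rho$. Since $d<n-1$, the set $E$ is porous and has zero surface measure, and

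$$|\{x:\operatorname{dist}(x,E)<r\}|\le Cr^{n-d},\qquad0<r\le1.\tag{6.2}$$

As $\sigma(1-\alpha)=n-d-\alpha$, condition (6.1) holds. We choose coordinates so that $\pm e_n\notin E$ and apply Lemma 4.

Let $\mathcal B$ be a closed ball of $C^1(\bar\Omega)$ containing the range of $T$. For $y\in\mathcal B$ define $p[y]$ by

$$\int_\Omega p[y]\,Az\,dx=\int_\Omega(y-y_d)z\,dx+\int\nabla y\cdot\nabla z\,d\mu,\qquad\forall z\in W_A,$$

and put $u[y]=-U(p[y]/N)$. Lemma 1, estimate (4.1), and the inequality $|U(s)-U(s')|^\sigma\le C|s-s'|^{\sigma'}$ give

$$\|u[y]\|_{\mathcal M}\le CN^{-1/(\sigma-1)},\qquad\|u[y]-u[\tilde y]\|_{\mathcal M}\le C\big(N^{-1}\|y-\tilde y\|_{C^1}\big)^{1/(\sigma-1)}.$$

For large $N$, the map $y\mapsto T(u[y])$ is therefore continuous from $\mathcal B$ into itself. Its range is bounded in $Y$, hence relatively compact in $C^1(\bar\Omega)$. Schauder's theorem provides a fixed point $\bar y$.

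Set $\bar u=u[\bar y]$, $\bar p=p[\bar y]$, and $g=\partial_\nu\bar y$. Then (3.4) holds, the active set is $E$, and (2.2) and (2.3) hold with $\bar\mu=\mu$. By Theorem 1, $\bar u$ is the solution of (P).

It remains to choose $\mu$ so that $\bar p\notin L^{t_\alpha}(\Omega)$. If $d=0$, take a Dirac mass. If $d>0$, take the product of $n-1$ copies of the symmetric Cantor set with ratio $2^{-(n-1)/d}<1/2$, with its natural measure. Transfer it to $\Gamma$ by a smooth chart. In both cases $\mu$ is $d$-regular. Moreover, for a sequence $\rho\to0$, the set $E$ splits into finitely many pieces $E_i$ of diameter at most $C\rho$ and mutual distance at least $c\rho$.

Choose $\xi^i\in E_i$. Let $\chi_i$ be cutoffs on $\Gamma$ with disjoint supports of diameter $O(\rho)$, equal to one near $E_i$, whose derivatives of order $k\le2$ are $O(\rho^{-k})$. Let $\chi\in C_c^\infty(-1,1)$ equal one near zero. With $\hat x=x/|x|$, put

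$$z_\rho(x)=\chi\Big(\frac{1-|x|}\rho\Big)\sum_i\chi_i(\hat x)\,(\xi^i_n-\hat x_n).$$

Then $z_\rho\in W_A$, $|z_\rho|\le C\rho$, $|Az_\rho|\le C/\rho$, and $\nabla z_\rho=-\mathbf t$ on $E$. By (6.2), its support $S_\rho$ has measure at most $C\rho^{n-d}$. The exponent conjugate to $t_\alpha$ is $n-d$. Hence (2.2) and Lemma 4(ii) give

$$0<-\int\mathbf t\cdot\nabla\bar y\,d\mu\le C\rho+\frac C\rho\int_{S_\rho}|\bar p|\,dx\le C\rho+C\|\bar p\|_{L^{t_\alpha}(S_\rho)}.$$

If $\bar p$ belonged to $L^{t_\alpha}(\Omega)$, the right-hand side would tend to zero, which is impossible. The assertion on $\bar u$ follows from (2.3). □

*Proof of Theorem 4.* Let $E$ be the arc

$$\xi(s)=(\cos s)e_1-(\sin s)e_n,\qquad|s|\le1.$$

It is porous because $n\ge3$. It satisfies (6.1) because $\sigma(1-\alpha)=n-d-\alpha<n-1$. Define $\bar p\neq0$ by

$$\int_\Omega\bar p\,Az\,dx=\int_{-1}^1(1-s^2)\,\xi'(s)\cdot\nabla z(\xi(s))\,ds=\int_{-1}^12s\,z(\xi(s))\,ds,\qquad\forall z\in W_A.$$

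The Neumann function of $-\Delta+1$ in the ball has the classical bound $C|x-\xi|^{2-n}$. Since $d\le2$ and $d<n-1$, this gives

$$|\bar p(x)|\le C\int_{-1}^1|x-\xi(s)|^{2-n}ds\le C\operatorname{dist}(x,E)^{d+1-n}.$$

Thus $\bar u=-U(\bar p/N)$ is bounded by $CN^{-1/(\sigma-1)}\operatorname{dist}(\cdot,E)^{\alpha-1}$. Using again $\sigma(1-\alpha)<n-1$, we find $\|\bar u\|_{\mathcal M}\le\varepsilon$ for large $N$.

Put $\bar y=T(\bar u)$, $g=\partial_\nu\bar y$, and $y_d=\bar y$. The function $\bar y$ is even in $x_2,\dots,x_{n-1}$, so its tangential gradient at $\xi(s)$ has the form $b(s)\xi'(s)$. Since $\mathbf t(\xi(s))=-(\cos s)\xi'(s)$, Lemma 4(ii) shows that the continuous function $b$ is positive. Therefore (2.2) holds with

$$d\bar\mu=\frac{1-s^2}{b(s)}\,ds\quad\text{on }E,$$

and $\bar u$ is the solution of (P).

Any multiplier is concentrated on the active set $E$. It is nonzero because $\bar p\ne0$ and $y_d=\bar y$. A nonzero measure on an arc cannot satisfy (3.2) with an exponent greater than one. □
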